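\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A sign argument for heterogeneity-robust\\ granular instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Qian (2023) shows that uncorrelated shocks with unknown variances globally identify unit-specific spillovers, and that the robust granular instrumental variables (RGIV) estimator is consistent and asymptotically normal. I give a simpler proof. At any admissible false solution of the moment conditions, the errors in the coefficients would have pairwise opposite signs. Three numbers cannot do this. The argument never solves the moment equations, and it also gives the rank condition needed for inference. When shocks have known nonzero covariances, identification can fail, and I give the exact condition under which it holds.
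\end{abstract}

\section{Introduction}

When each unit in an economy responds to a size-weighted average of all units, that average is endogenous. The granular instrumental variables method of \citet{GK} finds instruments for it among the units' own shocks. \citet{Qian} lets the response differ freely across units and leaves the shock variances unknown. His main result is that the responses are globally identified when there are at least three units (his Lemma 1), so that his RGIV estimator is consistent and asymptotically normal (his Theorems 1 and 2).

The original proof has three parts. The first solves a quadratic system: it writes every coefficient as a rational function of the first one, substitutes, factors, computes a second root, and checks that this root is inadmissible. The second proves that the Jacobian has full rank by row-reducing an $n\times n$ determinant. The third obtains the limit theory through two theorems of \citet{NM} and four results of \citet{PP}.

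This paper replaces the first two parts with one observation. The aggregate is a positive combination of the residuals at \emph{every} admissible parameter. Whenever the residuals are uncorrelated, each of them therefore has nonnegative covariance with the aggregate. It follows that overstating one unit's coefficient forces every other coefficient to be understated, and conversely. This is impossible with three units. The same reasoning shows that the Jacobian has no nonzero null vector. There is no elimination, second root, or determinant.

For the third part I apply the textbook least squares argument directly to the vector of residual correlations. The only probability results used are the law of large numbers, the central limit theorem, and Slutsky's theorem. All three of Qian's statements are proved in full, with no added assumption.\\

\noindent\textsc{Literature}\quad The closest work is \citet{Qian}, whose proof is the only one of this result that I know; I refer to the May 2026 version. The model, the estimator, its expression through squared correlations, and the formula for the covariance between a true shock and the aggregate are all his. The new step is to apply that formula at an arbitrary root and keep only its sign. Another short route completes the square, as Qian does in proving his Lemma 3 on omitted factors, and then uses the three-indicator argument of factor analysis \citep{AR}. That route still has to find two roots, discard one, and treat the rank separately. I use it only for the extension to correlated shocks.

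Identification through covariance restrictions has a long history. \citet{HT} interpret residuals as instruments, and \citet{Wegge} studies global identification from cycles of zero correlations. \citet{Leamer} combines uncorrelated shocks with sign information to bound supply and demand slopes, and \citet{MM} use a covariance restriction to identify a price coefficient. The asymptotic steps below are standard \citep{Hansen, NM}, and I claim no novelty for them.

Among other work on granular instruments, \citet{BH} estimate heterogeneous elasticities by maximum likelihood. \citet{HHLZ} allow latent factors while restricting heterogeneity, and \citet{Ram} studies large panels with a common elasticity. \citet{CFZ} estimate investor-specific demand by optimally weighting idiosyncratic shocks; I have not examined their proofs.\\

\noindent\textsc{Outline}\quad Section \ref{sec:ill} explains the idea with three units. Section \ref{sec:general} states the results. Section \ref{sec:ext} treats variants of the model, and Section \ref{sec:disc} closes. Appendix \ref{app:main} contains the complete proof of the main results.

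\section{Simple illustration}
\label{sec:ill}

\noindent\textsc{Notation}\quad Given sizes $S_1,\dots,S_n$ that sum to one, write $z_S=\sum_i S_iz_i$ for any vector $z$. The true coefficient vector is $\phi$, a candidate is $a$, and its error is $h=a-\phi$. The aggregate outcome is $x_t=r_{St}$. I drop the date inside expectations.\\

Suppose three countries have yield spread growth $r_{it}=\phi_ix_t+u_{it}$, with uncorrelated shocks and $\phi_S<1$. A researcher proposes coefficients $a$ with $a_S<1$ and finds that the residuals $e_{it}=r_{it}-a_ix_t$ are also uncorrelated. Her residuals then describe an economy of the same kind as the true one. In both economies a country's shock raises the aggregate, so $c_i=\EE[xu_i]$ and $d_i=\EE[xe_i]$ are positive.

Move from the true shocks to her residuals one country at a time. Changing country 2's coefficient lowers the covariance of countries 1 and 2 by $c_1h_2$. Changing country 1's coefficient then lowers it by $d_2h_1$. The covariance starts and ends at zero, so $c_1h_2+d_2h_1=0$, and likewise for each other pair. If $a_1$ is too high, then $a_2$ and $a_3$ are both too low. But if $a_2$ is too low, then $a_3$ is too high. The same contradiction arises from any other error, so her proposal is correct.

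\section{General model and main results}
\label{sec:general}

\subsection{Assumptions}

\begin{assumption}[Baseline model]\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] \textbf{Model}: There are $n\geq3$ units, with known sizes $S_i\in(0,1)$ summing to one. Outcomes satisfy $r_{it}=\phi_ir_{St}+u_{it}$, where $\phi_S<1$.
\item[(ii)] \textbf{Shock moments}: The vectors $u_t$ are i.i.d.\ with mean zero and $\EE\|u_t\|^4<\infty$. Their covariance matrix is $\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$, with every $\sigma_i^2>0$.
\item[(iii)] \textbf{Parameter space}: $\Phi$ is a compact subset of $\{a\in\RR^n:a_S<1\}$ with $\phi$ in its interior.
\end{enumerate}
\end{assumption}

This is Assumption 1 of \citet{Qian} without independence across units, which he notes can be dropped.

\subsection{RGIV estimator}

\begin{definition}[\citealp{Qian}]\label{def}
Let $e_{it}(a)=r_{it}-a_ix_t$, and let $g_t(a)$ stack the products $e_{it}(a)e_{jt}(a)$ over $i<j$. Put
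\[
\widehat g(a)=\frac1T\sum_{t=1}^T g_t(a),\qquad
\widehat\sigma_i^2(a)=\frac1T\sum_{t=1}^T e_{it}(a)^2,\qquad
\widehat W(a)=\mathrm{diag}\left(\frac1{\widehat\sigma_i^2(a)\widehat\sigma_j^2(a)}\right)_{i<j}.
\]
The \textbf{RGIV estimator} $\widehat\phi$ minimizes $\widehat g(a)'\widehat W(a)\widehat g(a)$ over $a\in\Phi$.
\end{definition}

Any measurable choice of minimizer is allowed. If the objective is undefined somewhere on $\Phi$, let $\widehat\phi$ be any point of $\Phi$; the proof shows that, almost surely, this happens for only finitely many $T$. The population quantities are
\[
g_0(a)=\EE[g_t(a)],\quad G=\EE[\nabla g_t(\phi)],\quad
\Sigma=\EE[g_t(\phi)g_t(\phi)'],\quad
W=\mathrm{diag}\left(\frac1{\sigma_i^2\sigma_j^2}\right)_{i<j}.
\]

\begin{lemma}[Identification]\label{lem}
Under Assumption \ref{ass}, $\phi$ is the unique root of $g_0$ in the half-space $\{a:a_S<1\}$, and hence in $\Phi$. Moreover, $G$ has rank $n$.
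\end{lemma}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption \ref{ass}, $\widehat\phi\to\phi$ almost surely, and hence in probability, as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\begin{theorem}[Asymptotic normality]\label{thm:norm}
Under Assumption \ref{ass}, as $T\to\infty$,
\[
\sqrt T(\widehat\phi-\phi)\xrightarrow{d}
\mathcal N\big(0,\,(G'WG)^{-1}G'W\Sigma WG(G'WG)^{-1}\big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:norm}.
\end{proof}

\section{Extensions}
\label{sec:ext}

This section considers three variants discussed by \citet{Qian}. The main results do not depend on it.

\subsection{Demand systems}

Let $y_{it}=\phi_ip_t+u_{it}$ for $n\geq2$ units and $y_{St}=\gamma p_t+\varepsilon_t$, where $\phi_S<\gamma$ and the $n+1$ shocks are uncorrelated, with mean zero and positive variances. For a candidate $(a,\widetilde\gamma)$ with $a_S<\widetilde\gamma$, put $e_{it}=y_{it}-a_ip_t$. Treat supply as a unit $0$ with size $S_0=1$, coefficient $a_0=-\widetilde\gamma$, and residual $e_{0t}=-y_{St}-a_0p_t$. Then
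\[
\sum_{j=0}^nS_je_{jt}=(\widetilde\gamma-a_S)p_t .
\]
With this identity in place of Equation \ref{eq:agg} and $p_t$ in place of $x_t$, the proof of Lemma \ref{lem} applies to the $n+1\geq3$ units. This recovers Qian's identification result for demand systems.

\subsection{Known shock covariances}

The appendix of \citet{Qian} asserts identification under a weaker Condition (ii$'$). It keeps Assumption \ref{ass}(ii), except that $\EE[u_iu_j]=\mu_{ij}$ for $i\ne j$ are arbitrary known numbers. The moments become $e_{it}(a)e_{jt}(a)-\mu_{ij}$. That assertion needs a further hypothesis, because the argument cancels the covariances $c_i=\EE[xu_i]$, which may now vanish.

\begin{proposition}\label{prop}
Under Assumption \ref{ass} with (ii$'$) in place of (ii), $\phi$ is the unique root of the recentered moment condition in $\Phi$ if and only if at least three of the $c_i$ are nonzero. In that case the conclusions of Lemma \ref{lem} hold. If also $\EE[uu']$ is nonsingular, so do those of Theorems \ref{thm:cons} and \ref{thm:norm}.
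\end{proposition}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

The condition can fail even with a positive definite covariance matrix. Take three equal sizes, $\phi=0$, and
\[
\EE[uu']=\begin{bmatrix}2&0&-1\\0&2&-1\\-1&-1&2\end{bmatrix}.
\]
Then $c=(1/3,1/3,0)'$. For every $\tau>0$, the vector $a=\frac32(1-\tau,\,1-1/\tau,\,0)'$ is a root with $a_S\leq0$.

\subsection{Time-varying sizes}

Qian's formal statements take sizes to be constant, and he remarks that the proofs carry over to time-varying sizes. For the unconditional moments of Definition \ref{def}, this too requires a further restriction. Take $n=3$, $\phi=0$, and independent standard normal shocks. At each date, independently of everything else, draw the size vector as a uniformly random permutation of $(5/6,1/12,1/12)$. Then $\EE[xu_i]=1/3$ and $\EE[x^2]=17/24$, so
\[
g_{0,ij}(a)=\tfrac{17}{24}a_ia_j-\tfrac13(a_i+a_j).
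\]
Both $a=0$ and $a=\frac{16}{17}(1,1,1)'$ are roots, and both have size-weighted average below one at every date.

\section{Discussion}
\label{sec:disc}

In the baseline model, global identification and the rank condition have the same cause. Positive sizes and the restriction $a_S<1$ make uncorrelated residuals move with the aggregate. An error in one coefficient must then be offset by an opposite error in each of the others, and a third unit makes these offsets incompatible. Only signs matter, which explains why the variances can be unknown and the sizes can be equal.

\appendix
\section{Main proofs}
\label{app:main}

Taking the size-weighted sum of the residuals gives, for every $a$,
\begin{equation}
\sum_jS_je_{jt}(a)=(1-a_S)x_t. \label{eq:agg}
\end{equation}
Since $e_t(\phi)=u_t$, we have $x_t=u_{St}/(1-\phi_S)$. Thus $r_t$ is a fixed linear function of $u_t$, and is i.i.d.\ with finite fourth moments.

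\subsection{Proof of Lemma \ref{lem}}
\label{app:lem}

The shocks are uncorrelated, so $\phi$ is a root. Let $a$ be any root with $a_S<1$, and write $e=e(a)$ and $h=a-\phi$. Multiply Equation \ref{eq:agg} by the $i$th residual and take expectations, first at $a$ and then at $\phi$. The cross terms vanish, leaving
\[
d_i:=\EE[xe_i]=\frac{S_i\EE[e_i^2]}{1-a_S}\geq0,\qquad
c_i:=\EE[xu_i]=\frac{S_i\sigma_i^2}{1-\phi_S}>0.
\]
Because $u_i-e_i=h_ix$, for all $i\neq j$ we have
\begin{equation}
0=\EE[u_iu_j-e_ie_j]=\EE[u_i(u_j-e_j)+e_j(u_i-e_i)]=c_ih_j+d_jh_i. \label{eq:sign}
\end{equation}
So whenever $h_j\neq0$, every other $h_i$ has strictly the opposite sign. If $h\neq0$, then all its entries are nonzero and any two have opposite signs. This is impossible for $n\geq3$, so $h=0$.

Finally, $(Gh)_{ij}=-(c_ih_j+c_jh_i)$ for any $h\in\RR^n$. Hence $Gh=0$ is the system in Equation \ref{eq:sign} with $d=c$, and it too forces $h=0$. \qed

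\subsection{Proof of Theorem \ref{thm:cons}}
\label{app:cons}

The objective is $\|\widehat\rho(a)\|^2$, where $\widehat\rho(a)=\widehat W(a)^{1/2}\widehat g(a)$. Its population counterpart uses the correlations
\[
\rho_{ij}(a)=\frac{g_{0,ij}(a)}{\sqrt{\EE[e_i(a)^2]\,\EE[e_j(a)^2]}}.
\]
The denominator never vanishes: $e_i(a)=u_i-h_ix$ either equals $u_i$ or has covariance $-h_ic_k\neq0$ with $u_k$ for $k\neq i$.

The functions $\widehat g$ and $\widehat\sigma_i^2$ are quadratic polynomials in $a$ whose coefficients are sample means. By the strong law of large numbers, these finitely many coefficients converge to their expectations on an event of probability one. Work on that event, and fix a closed ball containing $\Phi$. On this ball the population denominators are bounded away from zero, so $\widehat\rho$ is smooth for large $T$ and
\begin{equation}
\widehat\rho\to\rho\quad\text{and}\quad\nabla\widehat\rho\to\nabla\rho\qquad\text{uniformly.} \label{eq:unif}
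\end{equation}
In particular, a minimizer exists for large $T$, and $\|\widehat\rho(\widehat\phi)\|\leq\|\widehat\rho(\phi)\|\to0$. Every limit point $a\in\Phi$ of $\widehat\phi$ therefore has $\rho(a)=0$, and equals $\phi$ by Lemma \ref{lem}. As $\Phi$ is compact, $\widehat\phi\to\phi$. \qed

\subsection{Proof of Theorem \ref{thm:norm}}
\label{app:norm}

On the same event, $\widehat\phi$ is interior to $\Phi$ for large $T$. The first-order condition and the fundamental theorem of calculus give
\[
A_T'\widehat\rho(\widehat\phi)=0,\qquad
\widehat\rho(\widehat\phi)=\widehat\rho(\phi)+B_T(\widehat\phi-\phi),
\]
where $A_T=\nabla\widehat\rho(\widehat\phi)$ and $B_T=\int_0^1\nabla\widehat\rho\big(\phi+s(\widehat\phi-\phi)\big)\,ds$. By Equation \ref{eq:unif} and consistency, both matrices converge to $\nabla\rho(\phi)$. This limit equals $W^{1/2}G$ because $g_0(\phi)=0$, and it has rank $n$ by Lemma \ref{lem}. So for large $T$,
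\[
\sqrt T(\widehat\phi-\phi)=-\Big[(A_T'B_T)^{-1}A_T'\widehat W(\phi)^{1/2}\Big]\sqrt T\,\widehat g(\phi).
\]
The bracket converges almost surely to $(G'WG)^{-1}G'W$. The vectors $g_t(\phi)=(u_{it}u_{jt})_{i<j}$ are i.i.d.\ with mean zero and finite covariance $\Sigma$, so the central limit theorem gives $\sqrt T\,\widehat g(\phi)\xrightarrow{d}\mathcal N(0,\Sigma)$. Slutsky's theorem completes the proof. \qed

\section{Proof of Proposition \ref{prop}}
\label{app:prop}

Let $v=\EE[x^2]$. For any $a$, put $h=a-\phi$ and $d=\EE[xe(a)]=c-vh$. The recentered moments are $g_{0,ij}(a)=vh_ih_j-c_ih_j-c_jh_i$, so
\begin{equation}
v\,g_{0,ij}(a)=d_id_j-c_ic_j. \label{eq:square}
\end{equation}
Equation \ref{eq:agg} gives $d_S=(1-a_S)v$ and $c_S=(1-\phi_S)v$.

Suppose three of the $c_i$ are nonzero, say $c_1,c_2,c_3$. Then $v>0$. At a root with $a_S<1$, Equation \ref{eq:square} gives $d_1^2=(d_1d_2)(d_1d_3)/(d_2d_3)=c_1^2$. The equations $d_1d_j=c_1c_j$ then give $d=\pm c$. Since $d_S$ and $c_S$ are both positive, $d=c$ and $a=\phi$. If $Gh=0$, the three numbers $h_i/c_i$, $i\leq3$, sum to zero in pairs, so they vanish. Then $c_1h_j=-c_jh_1=0$ for all $j>1$, and $G$ has rank $n$.

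Each $e_i(a)=u_i-h_iu_S/(1-\phi_S)$ is a nontrivial linear combination of the shocks. If $\EE[uu']$ is nonsingular, the denominators of $\rho$ therefore never vanish. The remainder of Appendices \ref{app:cons} and \ref{app:norm} applies with $g_t(\phi)=(u_{it}u_{jt}-\mu_{ij})_{i<j}$.

Conversely, suppose at most two of the $c_i$ are nonzero. If $c=0$, then $v=0$, so $x=0$ almost surely and every $a$ is a root. Otherwise $v>0$, and we may relabel so that $c_1\neq0$ and $c_j=0$ for $j\geq3$. For $\tau>0$, set $d=(\tau c_1,c_2/\tau,0,\dots,0)'$. By Equation \ref{eq:square}, $a=\phi+(c-d)/v$ is a root. It differs from $\phi$ when $\tau\neq1$ and lies in $\Phi$ when $\tau$ is near one. \qed

\end{document}
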